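\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{criterion}[thm]{Criterion}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Ch}{\mathfrak{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\adj}{adj}

\title{How Far Greed Goes: Degree, Separation, and\\ Dynamic Range in Super-Resolution by Peak Picking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eftekhari and Wakin locate impulses by picking the peaks of a filtered low-pass signal, and ask whether the logarithmic factor in their separation condition is needed. We study this question for every peak score that is a polynomial of degree $p$ in the measurements. Theirs has $p=2$. The signal consists of any number of real impulses of either sign, with separation $\Delta$ and magnitudes in $[1,D]$. The score must rank each impulse above every point at distance at least $\Delta$ from the support.

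With cut-off frequency $f_C$, we prove that the largest dynamic range for which this is possible satisfies
\[
\log D=(1+o(1))\,\tfrac{\pi}{2}\,(f_C\Delta-1)\,p
\]
as $p\to\infty$ and $p\Delta\to0$, uniformly for $f_C\Delta\ge\kappa_0>1$. The impossibility half holds without noise, and the matching score tolerates noise. When $D$ is a power of $f_C$, every score of bounded degree needs separation of order $\log f_C/f_C$. Removing the logarithm from the separation requires degree of order $\log f_C$, and that degree suffices at every fixed $f_C\Delta>1$.
\end{abstract}

\noindent\textbf{\textit{AMS Subject Classifications---}} 94A12, 42A05, 41A17, 68Q17

\section{Introduction}

Low-pass filtering spreads each impulse of a signal over the whole time axis, so a strong impulse can hide a weak one some distance away. Super-resolution has to undo this masking. We consider the following version of the problem.

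On the circle $\I=[0,1)$, let $x=\sum_{i=1}^K\alpha[i]\,\delta_{\tau[i]}$, where $K$, the positions $\tau$, and the real amplitudes $\alpha$ are unknown. The positions are at least $\Delta$ apart, and $1\le|\alpha[i]|\le D$. We observe the Fourier coefficients of $x$ up to the cut-off frequency $f_C$, or equivalently a low-pass signal $y(\cdot)$, and want to locate the impulses.

Phase I of the algorithm of Eftekhari and Wakin \cite{EW} does this in one greedy pass. It convolves $y$ with a concentrated kernel $g$, then repeatedly selects a peak of $|g\circledast y|$ and erases its neighborhood. Nothing is subtracted or refitted during the pass. Their guarantee requires $\Delta=\Omega(\log f_C/f_C)$, whereas convex programming needs only $\Delta=\Omega(1/f_C)$ \cite{CF}, and the threshold for stable recovery is $f_C\Delta=1$ \cite{Moitra}. They leave open whether their logarithm is an artifact of the proof \cite[Remark 8]{EW}.

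One can try to improve the pass by choosing a better kernel, by combining many kernels, or by applying nonlinear operations before looking for peaks. This paper determines how much can be gained by all such changes, as long as the resulting score is a polynomial in the data.

\subsection{Our Approach}

The score $|(g\circledast y)(t)|^2$ is a quadratic polynomial in the measurements. We replace it by an arbitrary polynomial $S_t(y)$ of degree $p$, which may depend on $t$ in any way. We ask only that $S_t(y)$ be larger at each impulse than at any point at distance $\Delta$ or more from all impulses. Our main result says that the smallest separation at which this can be guaranteed is
\begin{equation}\label{eq:law}
\Delta=\frac{1}{f_C}\left(1+(2+o(1))\,\frac{\log D}{\pi p}\right),
\end{equation}
provided that $p\to\infty$, $p\Delta\to0$, and $f_C\Delta$ stays above a constant larger than one. The first term is the stability threshold. The second is the cost of using a score of limited degree.

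The formula has a simple interpretation. A determinant of degree $p$ can cancel about $p/2$ unknown neighbors of the point $t$. This clears an interval of radius about $p\Delta/4$ and uses a bandwidth of about $1/\Delta$. A window built from the remaining bandwidth attenuates all other impulses by about $\exp(2\pi(f_C-1/\Delta)\,p\Delta/4)$. Setting this equal to $D$ gives \eqref{eq:law}.

Most of the work is to show that no other polynomial does better. Given a score, we select a background of about $p/2$ impulses by an extremal principle. At that background, the derivative of the score is small in every direction that keeps the signal admissible. These directions are adding an impulse in a vacant place, changing an amplitude, and moving an impulse. A sampling inequality then shows that the derivative is also small in the direction of the weak impulse we wish to detect. Hence the score cannot register that impulse.

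\subsection{Organization}

Section \ref{sec:setup} fixes the model and notation. Section \ref{sec:limit} states the impossibility result. Section \ref{sec:score} gives the matching score, the resulting law, and the consequences for the question of \cite{EW}. Related work is discussed in Section \ref{sec:prior}. The proofs are in Section \ref{sec:theory}, and the polynomial inequalities they use are in Appendix \ref{sec:toolbox}.

\subsection{Contributions}

Theorem \ref{thm:limit} is a lower bound on the separation needed by arbitrary polynomial scores. For a single linear filter, the relation between separation and dynamic range is the classical trade-off between main lobe and sidelobes \cite{Dolph}. We know of no earlier bound for scores of general degree. Theorem \ref{thm:law} shows that the bound has the correct leading constant for large $p$, at every fixed $f_C\Delta>1$. Proposition \ref{prop:quad} finds the leading constant for $p=2$ and $p=3$ when $f_C\Delta$ is large.

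These results concern one pass over a fixed polynomial score. They are not lower bounds on running time, and they do not restrict algorithms that alternate between detection and refitting. We make no claim about Phase II of \cite{EW}.

\section{Problem Setup}\label{sec:setup}

We identify $\I$ with $\R/\mathbb{Z}$ and write $d(\cdot,\cdot)$ for the wraparound distance. For $\Delta>0$ and $D\ge1$, let $\X(\Delta,D)$ be the set of real measures
\[
x=\sum_{i=1}^K\alpha[i]\,\delta_{\tau[i]},\qquad 1\le|\alpha[i]|\le D,\qquad d(\tau[i],\tau[j])\ge\Delta\quad(i\ne j),
\]
where $K\ge0$ is arbitrary. The measurement signal is
\[
y(t)=\sum_{|l|\le f_C}\big(\widehat x[l]+\widehat n[l]\big)\,e(lt),\qquad e(s):=e^{2\pi\mathrm{i}s},
\]
where $n\in L_\infty(\I)$ is real noise. Thus $y$ lies in a real vector space of dimension $2f_C+1$.

A \emph{score of degree $p$} is a family $(S_t)_{t\in\I}$ of real polynomials on this space, each of total degree at most $p$. The polynomials may depend on $f_C$, $\Delta$, and $D$. We do not assume homogeneity, translation invariance, or any bound on the coefficients.

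\subsection{Notation}

We write
\[
\kappa:=f_C\Delta
\]
for the normalized separation. Logarithms are natural, $[a:b]=\{a,\dots,b\}$, and $\|\cdot\|_\infty$ is the supremum norm on $\I$. A trigonometric polynomial of degree at most $m$ is a linear combination of the $e(lt)$ with $|l|\le m$. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the fixed parameters $\kappa_0,\theta,\varepsilon$ introduced below, and on nothing else.

The Chebyshev polynomial of degree $j$ is $\Ch_j$. Since $\Ch_j(\sec s)=\cosh(j\int_0^s\sec u\,du)$, we have
\begin{equation}\label{eq:cheb}
\tfrac12e^{js}\le\Ch_j(\sec s)\le e^{js\sec s},\qquad 0\le s<\pi/2.
\end{equation}

\section{A Limit for Every Polynomial Score}\label{sec:limit}

The impossibility result uses only the following requirement.

\begin{criterion}\label{cri:rank}
For every $x\in\X(\Delta,D)$, the noise-free measurement $y$ satisfies
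\[
S_\tau(y)>S_t(y)\qquad\text{whenever }\tau\in\supp x\text{ and }d(t,\supp x)\ge\Delta.
\]
\end{criterion}

Any score for which some threshold separates the impulses from the distant points satisfies Criterion \ref{cri:rank}, even if the threshold depends on the data. The proof of \cite[Proposition 2]{EW} proceeds by establishing such a threshold for $|g\circledast y|$.

Let $D_p(f_C,\Delta)$ be the supremum of the $D\ge1$ for which some score of degree $p$ satisfies Criterion \ref{cri:rank}. If there is no such $D$, set $D_p(f_C,\Delta)=1$. The next theorem is proved in Section \ref{sec:prooflimit}.

\begin{thm}\label{thm:limit}\textbf{\emph{[Masking]}}
For every $\kappa_0>1$ and $\theta\in(0,1)$, there are $p_0,c_0>0$ such that, if $\kappa\ge\kappa_0$ and $p_0\le p\le c_0/\Delta$, then
\[
\log D_p(f_C,\Delta)\le(1+\theta)\,\frac\pi2\,(\kappa-1)\,p.
\]
The same bound holds if Criterion \ref{cri:rank} is required only for signals with at most $p/2+\sqrt p+2$ impulses.
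\end{thm}

\begin{rem}\textbf{[Scope]}
Multitaper scores $\sum_jw_j|(g_j\circledast y)(t)|^2$ have degree two, for any number of tapers and any fixed real weights. Volterra filters and determinants of matrices of filtered data are also polynomial scores. A test $U_t(y)/V_t(y)>\eta$, with polynomials $U_t$ and $V_t>0$ and a fixed $\eta$, is covered by taking $S_t=U_t-\eta V_t$. Note that Criterion \ref{cri:rank} evaluates the score at the impulse itself. A score that is large only at some nearby point is not covered.
\end{rem}

\section{A Score That Attains the Limit}\label{sec:score}

Our construction meets a stronger requirement. It has a fixed threshold, and its accuracy is a quarter of the separation, as in \cite{EW}.

\begin{criterion}\label{cri:sign}
For every $x\in\X(\Delta,D)$, we have $S_t(y)>0$ when $t\in\supp x$, and $S_t(y)<0$ when $d(t,\supp x)\ge\Delta/4$.
\end{criterion}

The kernel is a Dolph--Chebyshev window multiplied by a Fej\'er kernel. For integers $f_0\ge0$, $\nu\ge1$ and $R\in(0,\frac12)$, let
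\begin{equation}\label{eq:kernel}
g(s)=\frac{1}{\Gamma}\,\Ch_{2f_0}\!\left(\frac{\cos\pi s}{\cos\pi R}\right)\left(\frac{\sin\pi\nu s}{\nu\sin\pi s}\right)^2,\qquad\Gamma=\Ch_{2f_0}(\sec\pi R).
\end{equation}
Algorithm I, in Figure \ref{fig:alg}, arranges modulated copies of this filter in a small matrix and applies a regularized Capon test \cite{Capon} to it.

\begin{figure}[H]
\centering
\fbox{\begin{minipage}{.92\columnwidth}
\textbf{Algorithm I (greedy pass with a score of degree $2m+4$)}

\medskip
\textbf{Input:} The signal $y$, the separation $\Delta$, and an integer $m\ge4$ with $m\Delta\le\frac14$.

\textbf{Output:} An estimate of the support of $x$.

\begin{enumerate}
\item Form the kernel \eqref{eq:kernel} with
\[
\nu=\left\lceil\frac1{(m-1)\Delta}\right\rceil,\qquad R=\frac12\left(\frac1\nu-\Delta\right),\qquad f_0=f_C-(m+1)\nu.
\]
\item For $t\in\I$, $a\in[0:m-1]$, and $b\in[0:m+1]$, set
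\[
H_t[a,b]=\int_\I g(s)\,e\big((b-a-1)\nu s\big)\,y(t+s)\,ds.
\]
\item With $\lambda=1/(12m^2)$ and $G_t=H_t^*H_t+\lambda^2I_{m+2}$, set
\[
S_t(y)=\det G_t-\tfrac13\,\one^*\adj(G_t)\,\one .
\]
Here $\adj$ is the adjugate and $\one$ is the vector of ones.
\item While some point $t$ that has not been erased satisfies $S_t(y)>0$, output one such point and erase all points within $\Delta/2$ of it.
\end{enumerate}
\end{minipage}}
\caption{Algorithm I}\label{fig:alg}
\end{figure}

\begin{prop}\label{prop:alg}\textbf{\emph{[Performance of Algorithm I]}}
With the parameters of Algorithm I, suppose that $f_0\ge0$ and
\begin{equation}\label{eq:cond}
D\le\frac{e^{2\pi f_0R}}{192\,m^4},\qquad\|n\|_\infty\le\frac1{48\,m^4\Delta}.
\end{equation}
Then the score has degree at most $2m+4$ and satisfies Criterion \ref{cri:sign}. For every $x\in\X(\Delta,D)$, the algorithm outputs exactly one point within $\Delta/4$ of each impulse, and no other points.
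\end{prop}

Together with Theorem \ref{thm:limit}, this gives the main result. Both Proposition \ref{prop:alg} and the next theorem are proved in Section \ref{sec:proofalg}.

\begin{thm}\label{thm:law}\textbf{\emph{[Degree, separation, and dynamic range]}}
For every $\kappa_0>1$ and $\theta\in(0,1)$, there are $p_0,c_0>0$ such that, if $\kappa\ge\kappa_0$ and $p_0\le p\le c_0/\Delta$, then
\[
1-\theta\le\frac{\log D_p(f_C,\Delta)}{\frac\pi2(\kappa-1)p}\le1+\theta.
\]
The left inequality is attained by the score of Algorithm I.
\end{thm}

The lowest degrees have a different constant, as we show in Section \ref{sec:proofquad}.

\begin{prop}\label{prop:quad}\textbf{\emph{[Quadratic and cubic scores]}}
If $\Delta\le\frac18$ and $\kappa\ge2$, then, with an absolute constant $C$,
\[
2\pi\kappa-C\le\log D_2(f_C,\Delta)\le\log D_3(f_C,\Delta)\le2\pi\kappa\sec(2\pi\Delta)+1.
\]
\end{prop}

The separation assumed in \cite{EW} is used there to make the sidelobes smaller than a negative power of $f_C$. The corresponding dynamic range is a power of $f_C$, and we state that case separately.

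\begin{cor}\label{cor:log}\textbf{\emph{[The logarithmic factor]}}
There are absolute constants $c,C>0$ such that
\begin{equation}\label{eq:order}
c\,p\kappa\le\log D_p(f_C,\Delta)\le C\,p\kappa\qquad\text{whenever }\kappa\ge C\text{ and }2\le p\le c/\Delta.
\end{equation}
Moreover, fix $\gamma>0$, let $D=f_C^\gamma$, and let $f_C\to\infty$.
\begin{enumerate}
\item[(a)] For fixed $p\ge2$, the infimum of the separations at which a score of degree $p$ can satisfy Criterion \ref{cri:rank} is $\Theta(\log f_C/f_C)$. For $p\in\{2,3\}$, it is $(\gamma+o(1))\log f_C/(2\pi f_C)$.
\item[(b)] For fixed $\kappa>1$, the least degree of a score satisfying Criterion \ref{cri:rank} at $\Delta=\kappa/f_C$ is
\[
\frac{2\gamma+o(1)}{\pi(\kappa-1)}\,\log f_C.
\]
\end{enumerate}
\end{cor}

\begin{rem}\textbf{[Separation]}
For bounded $D$, Proposition \ref{prop:quad} gives a quadratic score at separation $O(1/f_C)$, so no logarithm is needed. For $D=f_C^\gamma$, the logarithm can be moved from the separation into the degree, but \eqref{eq:order} shows that it remains in their product.
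\end{rem}

\begin{rem}\textbf{[Noise]}
In case (b), the score of Algorithm I tolerates $\|n\|_\infty$ of order $f_C/\log^4f_C$ by \eqref{eq:cond}. A unit impulse can be canceled completely by noise with $\|n\|_\infty=2f_C+1$. The tolerance is therefore optimal up to the logarithmic factor.
\end{rem}

\section{Prior Art}\label{sec:prior}

The closest classical result is that of Dolph \cite{Dolph}, who found the linear filter with the smallest sidelobes for a given main-lobe width. Proposition \ref{prop:quad} is a short extension of his Chebyshev argument. It applies in particular to Thomson's multitaper method with fixed weights \cite{Thomson}. The argument uses a single interfering impulse. A score of higher degree can cancel that impulse, so Theorem \ref{thm:limit} needs a different proof.

Among later analyses of greedy super-resolution, the closest is by Han, Huang, Wang, and Zhang \cite{Han}. They show that orthogonal matching pursuit can fail at any fixed value of $f_C\Delta$ when the dynamic range is large enough. They also show that refitting after each selection removes this dependence once $f_C\Delta$ exceeds a constant. Their negative result concerns one iterative algorithm. Ours concerns all polynomial scores used in a single pass and is matched by a construction.

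Cand\`es and Fernandez-Granda \cite{CF} proved recovery by convex programming for $f_C\Delta\ge2$ and $f_C\ge128$. Moitra \cite{Moitra} showed that the matrix pencil method is stable when $f_C>1/\Delta+1$, and that stability fails when $f_C<(1-\epsilon)/\Delta$. His lower bound relies on noise and applies below the threshold. Theorem \ref{thm:limit} applies above the threshold and to exact data.

Algorithm I combines known ingredients: Dolph's window, Prony's annihilating filters, Capon's estimator \cite{Capon} with diagonal loading, and the Vandermonde bounds of \cite{MV} that also underlie \cite{Moitra}. Windowing and subsampling the data before applying a subspace method is also an existing idea; see, for example, \cite{FZ}. The role of the construction here is to attain the constant in Theorem \ref{thm:limit}.

Bounding the degree of a polynomial that represents a decision by its sign goes back to Minsky and Papert \cite{MP}. The combination of averaging with Markov's inequality is familiar from \cite{NS}. Our sampling inequalities belong to the family of Logvinenko--Sereda theorems \cite{Kov}. To obtain the leading constant we use the sharp Remez inequality of Tikhonov and Yuditskii \cite{TY}.

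\section{Theory}\label{sec:theory}

\subsection{Proof of Theorem \ref{thm:limit} (Masking)}\label{sec:prooflimit}

Choose $\varepsilon\in(0,\frac18)$ so small that
\begin{equation}\label{eq:eps}
(1+\varepsilon)\left(\frac{\kappa}{1-2\varepsilon}+4\varepsilon-1\right)\le\left(1+\frac\theta2\right)(\kappa-1)\qquad\text{for all }\kappa\ge\kappa_0.
\end{equation}
We take $p_0$ large and $c_0$ small in terms of $\kappa_0,\theta,\varepsilon$. Put $L=\lfloor(1-\varepsilon)/\Delta\rfloor$ and $h=\lceil\varepsilon L\rceil$. Since $\Delta\le c_0/p_0$, we may assume that $L\ge(1-2\varepsilon)/\Delta$ and $h\le2\varepsilon L$. In particular, $\kappa\le f_C/L\le2\kappa$.

Suppose that a score of degree $p$ satisfies Criterion \ref{cri:rank}. Let $A=p^2+1$. We may assume $D\ge A$, since otherwise the claimed bound holds for large $p_0$.

Define the \emph{slots}
\begin{equation}\label{eq:slots}
\J_i=\left[\frac iL-\frac{\varepsilon}{2L},\ \frac iL+\frac{\varepsilon}{2L}\right],\qquad i\in[0:L-1].
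\end{equation}
Distinct slots are at least $(1-\varepsilon)/L\ge\Delta$ apart. A \emph{background} is a measure with at most one impulse in each of $\J_2,\dots,\J_{L-1}$, no other impulses, and amplitudes of magnitude in $[1,D]$.

Set $t_0=0$, $t_1=1/L$, and $P=S_{t_0}-S_{t_1}$. For any real atomic measure $x$, write $P(x)$ for the value of $P$ at the noise-free measurement of $x$. Criterion \ref{cri:rank} gives
\begin{equation}\label{eq:signs}
(-1)^rP(B+a\delta_{t_r})>0\qquad\text{for every background }B,\quad r\in\{0,1\},\quad a\in[1,A].
\end{equation}
Let $M_K$ be the maximum of the left side over $r$, $a$, and all backgrounds with at most $K$ impulses. It is positive and is attained, by compactness.

\paragraph{Step 1: About $p/2$ impulses suffice.}
Let $k=\lfloor p/2\rfloor$. We claim that
\begin{equation}\label{eq:growth}
M_K\le6^KM_k,\qquad K\ge k.
\end{equation}
Fix $r$, $a$, and a background $B=\sum_{j\in Z_0}\alpha_j\delta_{\tau_j}$ with $|Z_0|\le K$. For $Z\subseteq Z_0$, let $w(Z)$ be the average of
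\[
(-1)^rP\Big(a\delta_{t_r}+\sum_{j\in Z}\pm\alpha_j\delta_{\tau_j}\Big)
\]
over all choices of signs. Expand $P$ as a polynomial in the amplitudes $\alpha_j$. Averaging removes every monomial with an odd exponent, and each remaining monomial involves at most $k$ amplitudes. Grouping the monomials by the amplitudes they involve gives
\[
w(Z)=\sum_{Z'\subseteq Z,\ |Z'|\le k}v(Z'),
\]
where $v(Z')$ does not depend on $Z$. By M\"obius inversion, $v(Z')$ is a signed sum of the $w(Z'')$ with $Z''\subseteq Z'$. Hence $|v(Z')|\le2^{|Z'|}M_k$, and so $w(Z_0)\le3^KM_k$. By \eqref{eq:signs}, $w(Z_0)$ is an average of at most $2^K$ \emph{positive} numbers. Each of them is therefore at most $6^KM_k$, which proves \eqref{eq:growth}.

Apply \eqref{eq:growth} with $k+\lceil\sqrt k\rceil$ impulses. One of the $\lceil\sqrt k\rceil$ successive ratios $M_{K+1}/M_K$ is at most their geometric mean. Thus there is a $K$ with
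\begin{equation}\label{eq:ratio}
k\le K\le k+\sqrt k,\qquad M:=M_{K+1}\le6^{\sqrt k+1}M_K.
\end{equation}
Here and below, \eqref{eq:signs} is used only for signals with at most $k+\lceil\sqrt k\rceil+1\le p/2+\sqrt p+2$ impulses.

Fix this $K$, and fix a background $B$ and a number $a_*\in[1,A]$ that attain $M_K$ for one of the two values of $r$. Call a slot \emph{vacant} if its index is at least $2$ and it contains no impulse of $B$. At most $K+2$ slots are not vacant. We will apply Lemmas \ref{lem:deriv} and \ref{lem:double} with $K+2$ exceptional indices. Their size conditions hold because $p_0\le p\le c_0/\Delta$.

\paragraph{Step 2: Derivatives in admissible directions.}
Take any $r\in\{0,1\}$ and $a\in[1,A]$. Put $x=B+a\delta_{t_r}$ and
\[
T(t)=\frac{\partial}{\partial b}P(x+b\delta_t)\Big|_{b=0}.
\]
This is a linear functional applied to the measurement of $\delta_t$, so it is a trigonometric polynomial of degree at most $f_C$.

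If $t$ lies in a vacant slot and $b\in[1,D]$, then $B+b\delta_t$ is a background with at most $K+1$ impulses. Hence $|P(x+b\delta_t)|\le M$. Lemma \ref{lem:markov}, followed by Lemma \ref{lem:deriv}, gives
\begin{equation}\label{eq:vacant}
|T|\le\frac{8p^2M}{D},\qquad|T'|\le C(\kappa p)^2L\cdot\frac{p^2M}{D}\qquad\text{on the vacant slots}.
\end{equation}

Next let $\alpha\delta_\tau$ be an impulse of $B$. Assume $\alpha>0$; otherwise replace $b$ by $-b$ below. Put
\[
F(b,t)=P(x-\alpha\delta_\tau+b\delta_t).
\]
By the chain rule, $\partial_bF(\alpha,\tau)=T(\tau)$ and $\partial_tF(\alpha,\tau)=\alpha T'(\tau)$. We have $|F(b,t)|\le M$ whenever $b\in[1,D]$ and $t$ lies in the slot of $\tau$ or in a vacant slot. Lemma \ref{lem:markov} therefore gives $|T(\tau)|\le8p^2M/D$.

For fixed $b\in[1,D]$, the function $F(b,\cdot)$ is a trigonometric polynomial of degree at most $pf_C$. Lemma \ref{lem:deriv} yields
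\[
|\partial_tF(b,\tau)|\le C(\kappa p^2)^2LM,\qquad b\in[1,D].
\]
The polynomial $b\mapsto\partial_tF(b,\tau)$ has degree at most $p$ and vanishes at $b=0$. By Lemma \ref{lem:markov}, its derivative is at most $C\kappa^2p^6LM/D$ in magnitude on $[0,D]$. The mean value theorem gives the same bound for $T'(\tau)=\partial_tF(\alpha,\tau)/\alpha$.

Let $z_i$ be the position of the impulse of $B$ in $\J_i$ if there is one, and let $z_i=i/L$ otherwise. With $E=C\kappa^2p^6M/D$, we have shown that
\begin{equation}\label{eq:data}
|T|\le E\text{ on the vacant slots},\qquad|T(z_i)|\le E,\quad|T'(z_i)|\le LE\quad\text{for }i\ge2.
\end{equation}

\paragraph{Step 3: The derivative at the test points.}
Let
\[
\psi(t)=\sin^2\big(\pi h(t-t_0)\big)\,\sin^2\big(\pi h(t-t_1)\big).
\]
This trigonometric polynomial has degree $2h$ and double zeros at $z_0=t_0$ and $z_1=t_1$. It satisfies $0\le\psi\le1$ and $|\psi'|\le2\pi h\le2L$. By \eqref{eq:data}, the function $T\psi/(3E)$ satisfies the hypotheses of Lemma \ref{lem:double} at all $L$ nodes, with degree $m=f_C+2h$. Note that
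\[
\kappa_0\le\frac mL\le\frac{\kappa}{1-2\varepsilon}+4\varepsilon.
\]
Apply that lemma with $\varepsilon$ in place of $\theta$. By \eqref{eq:eps},
\[
\|T\psi\|_\infty\le3Ee^V,\qquad V:=\left(1+\frac\theta2\right)\pi(\kappa-1)(K+2).
\]
Now $(T\psi)''(t_r)=2\pi^2h^2\sin^2(\pi h/L)\,T(t_r)$, and the coefficient of $T(t_r)$ is at least $cL^2$. Bernstein's inequality gives $\|(T\psi)''\|_\infty\le(2\pi m)^2\|T\psi\|_\infty$. Consequently,
\begin{equation}\label{eq:test}
|T(t_r)|\le C\kappa^4p^6\,\frac MD\,e^V.
\end{equation}

\paragraph{Step 4: Conclusion.}
Let $u_r(a)=P(B+a\delta_{t_r})$. Then $u_r'(a)$ is the quantity $T(t_r)$ in \eqref{eq:test}. That bound holds for both values of $r$ and all $a\in[1,A]$. By Lemma \ref{lem:markov}, applied to $u_r'$, it holds on $[0,A]$ with an extra factor of four.

We have $u_0(0)=u_1(0)$. By \eqref{eq:signs}, $u_0(a_*)>0>u_1(a_*)$, and one of these two numbers has magnitude $M_K$. Therefore
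\[
M_K\le u_0(a_*)-u_1(a_*)=\int_0^{a_*}(u_0'-u_1')\,da\le C\kappa^4p^8\,\frac MD\,e^V.
\]
Using \eqref{eq:ratio}, we obtain
\[
\log D\le V+\log\big(C\kappa^4p^8\,6^{\sqrt k+1}\big)\le\left(1+\frac\theta2\right)\frac\pi2(\kappa-1)p+C(\kappa-1)\sqrt p.
\]
The last step uses $K\le p/2+\sqrt p$, $\log\kappa\le\kappa-1$, and $\kappa-1\ge\kappa_0-1$. For $p_0$ large enough, this proves Theorem \ref{thm:limit}.

\subsection{Proofs of Proposition \ref{prop:alg} and Theorem \ref{thm:law} (Algorithm I)}\label{sec:proofalg}

The parameters satisfy
\begin{equation}\label{eq:nu}
\frac{m-1}{1+m\Delta}\le\frac1{\nu\Delta}\le m-1,
\end{equation}
so $0<R<\frac12$. The entries of the Hermitian matrix $G_t$ are quadratic in $y$. Hence $S_t$ is a real polynomial of degree at most $2(m+2)$. Since $G_t$ is positive definite,
\[
\Phi_t:=\min_{\one^*q=1}\left(\|H_tq\|_2^2+\lambda^2\|q\|_2^2\right)=\frac1{\one^*G_t^{-1}\one}=\frac{\det G_t}{\one^*\adj(G_t)\one},
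\]
and $S_t(y)$ has the sign of $\Phi_t-\frac13$.

Fix $t$, and represent $s_j=\tau[j]-t$ in $[-\frac12,\frac12)$. Each filter in $H_t$ has degree at most $f_0+\nu+m\nu=f_C$. Therefore
\[
H_t[a,b]=\sum_j\alpha[j]\,g(s_j)\,e\big((b-a-1)\nu s_j\big)+\int_\I g(s)\,e\big((b-a-1)\nu s\big)\,n(t+s)\,ds.
\]
Let $H^0$ be the contribution of the impulses with $|s_j|\le R$. By Lemma \ref{lem:window} and \eqref{eq:nu}, each entry of $H_t-H^0$ has magnitude at most $2mD/\Gamma+m\Delta\|n\|_\infty$. Bounding the spectral norm by the Frobenius norm and using \eqref{eq:cond}, we get
\begin{equation}\label{eq:pert}
\|H_t-H^0\|\le\frac{4m^2D}{\Gamma}+2m^2\Delta\|n\|_\infty\le\lambda.
\end{equation}
For $q\in\mathbb{C}^{m+2}$, write $q(s)=\sum_bq[b]\,e(b\nu s)$. The constraint $\one^*q=1$ reads $q(0)=1$, and
\begin{equation}\label{eq:Hq}
(H^0q)[a]=\sum_{|s_j|\le R}\alpha[j]\,g(s_j)\,q(s_j)\,e(-\nu s_j)\,e(-a\nu s_j).
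\end{equation}
Because $2\nu R=1-\nu\Delta$, the map $s\mapsto\nu s$ sends a $\Delta$-separated subset of $[-R,R]$ to a $\nu\Delta$-separated subset of $\I$. By \eqref{eq:nu}, inequality \eqref{eq:sieve} of the Toolbox applies to such a set with constant $m-1/(\nu\Delta)\ge1$.

\emph{Suppose that $t\in\supp x$.} One of the $s_j$ is zero, and $g(0)=1$. By \eqref{eq:Hq} and \eqref{eq:sieve}, $\|H^0q\|_2\ge1$ for every feasible $q$. Then \eqref{eq:pert} gives $\|H_tq\|_2+\lambda\|q\|_2\ge1$. Hence $\Phi_t\ge\frac12$ and $S_t(y)>0$.

\emph{Suppose that $d(t,\supp x)\ge\Delta/4$.} The point $0$ and the $s_j$ with $\Delta\le|s_j|\le R$ form a $\Delta$-separated set. Let $U$ be the matrix with a row $(e(b\nu s))_{b\in[0:m-1]}$ for each point $s$ of this set. By \eqref{eq:sieve}, $UU^*\succcurlyeq I$. So there is a vector $q_1\in\mathbb{C}^m$ with $\|q_1\|_2\le1$ such that $q_1(s)$ equals one at $0$ and zero at the other points.

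At most two further impulses lie in $[-R,R]$, and they have $\Delta/4\le|s_j|<\Delta$. For each of them, multiply $q_1(s)$ by
\[
\frac{e(\nu s)-e(\nu s_j)}{1-e(\nu s_j)}.
\]
The coefficients of this factor have $\ell_1$ norm $1/|\sin\pi\nu s_j|\le2/(\nu\Delta)\le2m$. We obtain a feasible $q\in\mathbb{C}^{m+2}$ with $H^0q=0$ and $\|q\|_2\le4m^2$. By \eqref{eq:pert}, $\Phi_t\le2\lambda^2\cdot16m^4=\frac29$, so $S_t(y)<0$. This proves Criterion \ref{cri:sign}.

Each point selected in the last step of the algorithm is at distance less than $\Delta/4$ from an impulse. The erasure removes the whole $\Delta/4$-neighborhood of that impulse and no other impulse. The algorithm cannot stop while an impulse remains. This proves Proposition \ref{prop:alg}.

For Theorem \ref{thm:law}, take $m=\lfloor p/2\rfloor-2$. As $p\to\infty$ and $p\Delta\to0$, inequality \eqref{eq:nu} gives $(m+1)\nu\Delta=1+o(1)$ and $R=(1+o(1))\,p\Delta/4$. Uniformly for $\kappa\ge\kappa_0$, it follows that $f_0\Delta=(1+o(1))(\kappa-1)>0$ and
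\[
2\pi f_0R-\log(192m^4)=(1+o(1))\,\frac\pi2(\kappa-1)p.
\]
Criterion \ref{cri:sign} implies Criterion \ref{cri:rank}, so Proposition \ref{prop:alg} gives the left inequality of Theorem \ref{thm:law}. Theorem \ref{thm:limit} gives the right one.

\subsection{Proofs of Proposition \ref{prop:quad} and Corollary \ref{cor:log}}\label{sec:proofquad}

Suppose that a score of degree three satisfies Criterion \ref{cri:rank}, and put $P=S_0-S_{1/2}$. Let $P_0$ be its constant term. Let $T(t)$ be its quadratic part evaluated at the measurement of $\delta_t$, a trigonometric polynomial of degree at most $2f_C$. The average of $P(\pm\delta_u\pm b\delta_t)$ over both signs is $P_0+T(u)+b^2T(t)$.

Let $t$ be at distance at least $\Delta$ from $0$ and from $\frac12$, and let $b\in\{0,D\}$. The average is then positive for $u=0$ and negative for $u=\frac12$. These four inequalities give
\[
T(0)-T(\tfrac12)>0,\qquad D^2|T(t)|\le T(0)-T(\tfrac12).
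\]
The even part of $T$ equals $Q(\cos2\pi t)$ for a polynomial $Q$ of degree at most $2f_C$. Thus $|Q|\le(Q(1)-Q(-1))/D^2$ on $[-\cos2\pi\Delta,\cos2\pi\Delta]$. Chebyshev's inequality at $\pm1$ gives $D^2\le2\,\Ch_{2f_C}(\sec2\pi\Delta)$. The upper bound in Proposition \ref{prop:quad} follows from \eqref{eq:cheb}.

For the lower bound, use the kernel \eqref{eq:kernel} with $\nu=\lceil1/(4\Delta)\rceil$, $R=\Delta$, and $f_0=f_C-3\nu$. Then $\frac14\le\nu\Delta\le\frac38$ and $\Gamma\ge\frac12e^{2\pi(\kappa-9/8)}$. Put $v(s)=e(\nu s)-1$ and
\[
z_j=\int_\I g(s)\,v(s)^j\,y(t+s)\,ds,\qquad j=0,1,2.
\]
By Lemma \ref{lem:window}, the impulses at distance at least $\Delta$ from $t$ contribute at most $\xi=40D/\Gamma$ to each $z_j$. If $t\in\supp x$, then $|z_0|\ge1-\xi$ and $|z_1|,|z_2|\le\xi$.

If $d(t,\supp x)\ge\Delta/4$, at most two impulses are at distance less than $\Delta$ from $t$. Let $v_1,v_2$ be the values of $v$ at their offsets, using the value $1$ for a missing impulse. Then $\frac14\le|v_1|,|v_2|\le2$. Since $(v-v_1)(v-v_2)$ vanishes at those offsets,
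\[
|v_1v_2z_0-(v_1+v_2)z_1+z_2|\le9\xi.
\]
Hence $|z_0|^2\le C_1(|z_1|^2+|z_2|^2+\xi^2)$ for an absolute constant $C_1$. It follows that the quadratic score
\[
|z_0|^2-C_1\big(|z_1|^2+|z_2|^2\big)-\tfrac12
\]
satisfies Criterion \ref{cri:sign} on noise-free data whenever $\xi$ is below an absolute constant. So $D_2\ge c\Gamma$, which proves Proposition \ref{prop:quad}.

For Corollary \ref{cor:log}, fix $\kappa_0=2$ and $\theta=\frac12$ in Theorem \ref{thm:law}. This gives \eqref{eq:order} for $p\ge p_0$. For $2\le p<p_0$, use $D_2\le D_p\le D_{p_0}$ and Proposition \ref{prop:quad}, with $c$ small enough that $p_0\le c_0/\Delta$. Next, a score that satisfies Criterion \ref{cri:rank} continues to do so if $\Delta$ increases or $D$ decreases. Part (a) therefore follows from \eqref{eq:order} and Proposition \ref{prop:quad}, applied with $\kappa$ a constant multiple of $\log f_C$. Part (b) follows from Theorem \ref{thm:law}, applied with $p$ a constant multiple of $\log f_C$ and $\theta$ arbitrarily small. In both cases $p\Delta\to0$.

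\appendix

\section{Toolbox}\label{sec:toolbox}

We use the following classical inequalities \cite{BE}. If a polynomial $u$ of degree at most $j$ is bounded by one on $[-1,1]$, then $|u'|\le j^2$ there (Markov), and $|u(s)|\le\Ch_j(|s|)$ for real $|s|\ge1$ (Chebyshev). If $T$ is a trigonometric polynomial of degree at most $m$, then $\|T'\|_\infty\le2\pi m\|T\|_\infty$ (Bernstein), and
\begin{equation}\label{eq:complex}
|T(z)|\le\|T\|_\infty\,e^{2\pi m|\operatorname{Im}z|},\qquad z\in\mathbb{C}.
\end{equation}

We also use two sharp inequalities. First, if $|T|\le1$ outside a subset of $\I$ of measure at most $\sigma<1$, then \cite[Theorem 1.1]{TY} and \eqref{eq:cheb} give
\begin{equation}\label{eq:remez}
\|T\|_\infty\le\Ch_{2m}\big(\sec(\pi\sigma/2)\big)\le\exp\big(\pi m\sigma\sec(\pi\sigma/2)\big).
\end{equation}
Second, if the points $s_j\in\I$ are $\delta$-separated, then for all complex $c_j$,
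\begin{equation}\label{eq:sieve}
\sum_{a=0}^{m-1}\Big|\sum_jc_j\,e(as_j)\Big|^2\ge\Big(m-\frac1\delta\Big)\sum_j|c_j|^2.
\end{equation}
To see this, expand the square and sum the geometric series. The off-diagonal terms form two sums, each with a factor $\frac12$, to which one applies the bound $|\sum_{i\ne j}w_i\overline{w_j}\csc\pi(s_i-s_j)|\le\delta^{-1}\sum_j|w_j|^2$ of \cite{MV}.

\begin{lem}\label{lem:markov}
Let $u$ be a polynomial of degree at most $p$, and let $b\ge p^2+1$. If $|u|\le M$ on $[1,b]$, then $|u|\le4M$ and $|u'|\le8p^2M/b$ on $[0,b]$.
\end{lem}

\begin{proof}
On $[0,1]$, Chebyshev's inequality gives
\[
|u|\le M\,\Ch_p\Big(1+\frac2{b-1}\Big)\le M\cosh\frac{2p}{\sqrt{b-1}}\le4M.
\]
Now apply Markov's inequality on $[0,b]$.
\end{proof}

\begin{lem}\label{lem:window}
The kernel \eqref{eq:kernel} has degree at most $f_0+\nu$, and satisfies $g(0)=1$, $\int_\I|g|\le1/\nu$, and $\Gamma\ge\frac12e^{2\pi f_0R}$. If the points $s_j$ are $\Delta$-separated, then
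\[
\sum_{d(s_j,0)\ge R}|g(s_j)|\le\frac2\Gamma\Big(1+\frac1{\nu\Delta}\Big).
\]
\end{lem}

\begin{proof}
The normalized Chebyshev factor has degree $f_0$. It is bounded by one everywhere, and by $1/\Gamma$ when $d(s,0)\ge R$. The Fej\'er factor has degree $\nu-1$ and integral $1/\nu$, and is at most $\min\{1,(2\nu s)^{-2}\}$ for $|s|\le\frac12$. This majorant is decreasing on $[0,\infty)$, with integral $1/\nu$. Its sum over the points on either side of the origin is therefore at most $1+1/(\nu\Delta)$. The bound on $\Gamma$ is \eqref{eq:cheb}.
\end{proof}

In the remaining lemmas, the circle is divided into $L$ \emph{cells} $[(i-\frac12)/L,(i+\frac12)/L)$. The next lemma says that, to leading order, a bound on a fixed fraction of a cell is as useful in \eqref{eq:remez} as a bound on the whole cell.

\begin{lem}\label{lem:cells}
For $\varepsilon,\theta\in(0,1)$, there are $K_0,c>0$ with the following property. Let $K_0\le K\le cL$, and let $T$ be a trigonometric polynomial of degree at most $m$. Suppose that every cell, with at most $K$ exceptions, contains a closed interval of length $\varepsilon/L$ on which $|T|\le1$. Then
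\[
\|T\|_\infty\le\exp\big((1+\theta)\pi mK/L\big).
\]
\end{lem}

\begin{proof}
Let $u=\max\{0,\log|T|\}$, a continuous subharmonic function on $\mathbb{C}$, and let $U=\max_\R u$. Fix a small $\eta>0$, depending only on $\theta$. Let $O$ be the union of the exceptional cells, extended periodically. Call $t$ \emph{regular} if $|O\cap[t,t+r]|\le(1-\eta)r$ for all $r>0$. By the one-sided maximal inequality (Riesz's rising sun lemma), the other points have measure at most $\sigma=K/((1-\eta)L)$ in each period.

Fix a regular $t$ and $r\ge r_0:=4/(\eta L)$. The non-exceptional cells contained in $[t,t+r]$ have total length at least $\eta r-2/L\ge\eta r/2$. Hence $u=0$ on a finite union of closed intervals $Y\subset[t,t+r]$ with $|Y|\ge\varepsilon\eta r/2$. Put
\[
\phi(z)=\frac1{|Y|}\int_Y\log\frac{3r}{|z-s|}\,ds.
\]
This function is continuous, and harmonic off $Y$. It satisfies $\phi\le0$ on $|z-t|=4r$ and $\phi\ge\log\frac32$ on $|z-t|\le r$. Comparison with an interval of length $|Y|$ centered at $\operatorname{Re}z$ gives $\phi\le\phi_0:=1+\log(12/(\varepsilon\eta))$ everywhere.

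Write $\mu(r)=\max_{|z-t|\le r}u(z)$. The function $u+\mu(4r)\phi/\phi_0$ is at most $\mu(4r)$ on $Y$ and on $|z-t|=4r$. By the maximum principle, the same holds throughout that disc. Therefore
\[
\mu(r)\le\Big(1-\frac{\log(3/2)}{\phi_0}\Big)\mu(4r),\qquad r\ge r_0.
\]
Iterate this $j$ times, where $j=j(\varepsilon,\eta)$ makes the accumulated factor at most $\eta$. By \eqref{eq:complex},
\[
u(t)\le\eta\,\mu(4^jr_0)\le\eta U+Cm/L\qquad\text{at every regular }t.
\]
Inequality \eqref{eq:remez} now gives
\[
U\le\eta U+\frac{Cm}{L}+\frac{\pi mK}{(1-\eta)L}\sec\frac{\pi\sigma}2.
\]
The claim follows by taking $\eta$ small, and then $K_0$ large and $c$ small.
\end{proof}

\begin{lem}\label{lem:deriv}
Assume the hypotheses of Lemma \ref{lem:cells} with $\theta=\frac12$, and let $m\ge L$. On any closed interval of length $\varepsilon/L$ on which $|T|\le1$, we have $|T'|\le C(mK/L)^2L$.
\end{lem}

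\begin{proof}
Put $\ell=\varepsilon/L$ and $\beta=mK/L\ge1$. By Lemma \ref{lem:cells} and \eqref{eq:complex}, $|T|\le e^{6\pi\beta}$ on the disc of radius $2\ell$ about the midpoint of the interval. The Taylor polynomial of degree $j=\lceil30\beta\rceil$ at the midpoint differs from $T$ by at most $e^{6\pi\beta}2^{-j}\le1$ on the disc of radius $\ell$. On the interval, Markov's inequality bounds the derivative of this polynomial by $4j^2/\ell$. Cauchy's estimate bounds the derivative of the remainder by $2/\ell$.
\end{proof}

The last lemma is the source of the factor $\kappa-1$. If one value and one derivative are also controlled in every cell, then the degree $m$ in Lemma \ref{lem:cells} can be replaced by $m-L$.

\begin{lem}\label{lem:double}
For $\kappa_0>1$, $\theta\in(0,1)$, and $\varepsilon\in(0,\frac14]$, there are $K_0,c>0$ with the following property. Let $K_0\le K\le cL$ and $m\ge\kappa_0L$. Choose a node $z_i$ in each slot $\J_i$ of \eqref{eq:slots}, and let $T$ be a trigonometric polynomial of degree at most $m$. Suppose that
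\begin{itemize}
\item $|T(z_i)|\le1$ and $|T'(z_i)|\le L$ for every $i$;
\item $z_i=i/L$ and $|T|\le1$ on $\J_i$, for all but at most $K$ exceptional indices $i$.
\end{itemize}
Then $\|T\|_\infty\le\exp\big((1+\theta)\pi(m/L-1)K\big)$.
\end{lem}

\begin{proof}
We subtract a bounded Hermite interpolant and divide out the double zeros. Assume $K\ge2$, so that constant factors can be absorbed into $K^C$. Let
\[
W(t)=\prod_{i=0}^{L-1}2\sin\pi(t-z_i).
\]
If all the nodes were at the centers of their slots, we would have $|W(t)|=|2\sin\pi Lt|$. Let $t$ lie in cell $j$. For an exceptional index $i\ne j$,
\[
\left|\frac{\sin\pi(t-z_i)}{\sin\pi(t-i/L)}-1\right|\le\frac{\pi\varepsilon}{4L\,d(t,i/L)}\le\frac12.
\]
The middle quantities sum to at most $C\log K$ over these indices. So the product of the ratios lies between $K^{-C}$ and $K^C$. On cell $j$, the quotient $|\sin\pi Lt|/|\sin\pi(t-j/L)|$ is comparable to $L$. It follows that
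\begin{equation}\label{eq:W}
K^{-C}L\,d(t,z_j)\le|W(t)|\le K^CL\,d(t,z_j)\qquad\text{on cell }j.
\end{equation}
In particular, $\|W\|_\infty\le K^C$ and $|W'(z_j)|\ge K^{-C}L$.

Define
\[
w_i(t)=\left(\frac{\pi W(t)}{W'(z_i)\sin\pi(t-z_i)}\right)^2.
\]
This is a trigonometric polynomial of degree $L-1$. It equals one at $z_i$ and has a double zero at every other node. By \eqref{eq:W} and Bernstein's inequality,
\[
|w_i(t)|\le\frac{K^C}{(1+L\,d(t,z_i))^2},\qquad|w_i'(z_i)|\le K^CL.
\]
Let $\varphi$ be the Dirichlet kernel of degree $m-L$, normalized so that $\varphi(0)=1$. Then $\varphi'(0)=0$. Since $m-L\ge(\kappa_0-1)L$, we also have $|\varphi(t)|\le C/(1+L\,d(t,0))$. Set
\[
\Lambda(t)=\sum_{i=0}^{L-1}w_i(t)\,\varphi(t-z_i)\left[T(z_i)+\big(T'(z_i)-w_i'(z_i)T(z_i)\big)\frac{\sin2\pi(t-z_i)}{2\pi}\right].
\]
This trigonometric polynomial has degree at most $m$, and it has the same value and derivative as $T$ at every node. The bracket is at most $K^C(1+L\,d(t,z_i))$ in magnitude, so
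\[
|\Lambda(t)|\le K^C\sum_i\big(1+L\,d(t,z_i)\big)^{-2}\le K^C.
\]

The function $W^2$ is a trigonometric polynomial of degree $L$ whose zeros are the nodes, each of order two. Hence $T_1=(T-\Lambda)/W^2$ is a trigonometric polynomial of degree at most $m-L$. For every non-exceptional $i$, inequality \eqref{eq:W} gives $|T_1|\le K^C$ on $[\frac iL+\frac\varepsilon{4L},\frac iL+\frac\varepsilon{2L}]$. Lemma \ref{lem:cells}, with parameters $\varepsilon/4$ and $\theta/2$, yields
\[
\|T\|_\infty\le\|\Lambda\|_\infty+\|W\|_\infty^2\,\|T_1\|_\infty\le K^C\exp\Big(\big(1+\tfrac\theta2\big)\pi(m/L-1)K\Big).
\]
Since $m/L-1\ge\kappa_0-1$, the factor $K^C$ is absorbed into the exponent when $K_0$ is large enough.
\end{proof}

\end{document}
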